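# How Far Can Symmetry Compress a Codebook? Table Sizes for Sign Flips and Lattice Automorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector quantizers for LLM weights decode quickly only when their lookup tables fit in cache. QuIP# meets this constraint with symmetry: its E8P codebook generates $2^{16}$ words from $2^8$ stored vectors. In this work, we determine how far that idea can go for Gaussian weights. Let $N$ be the size of the smallest uncompressed table that comes within $\delta$ of the rate–distortion bound. First, we show that the best group of sign flips reduces the table to exactly $N^{\theta+o(1)}$, for an explicit exponent $\theta$ that is about $0.61$ at 2 bits. Second, we show that no group of automorphisms of any lattice, in any dimension and with arbitrary shifts, saves more than a fixed power. The optimal table size is therefore $\delta^{-\Theta(1/\delta)}$ with or without symmetry. Third, a single orbit in dimension $d$ can approach the bound, but its best possible gap has order $\ln\ln d/\ln d$.

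## 1 Introduction

Post-training quantization methods often rotate a weight matrix until its entries look Gaussian, and then round groups of $d$ entries to a codebook. Larger $d$ gives lower distortion. However, the codebook grows exponentially in $d$, and a table that misses the cache can make a quantized model slower than the original.

QuIP# (Tseng et al., 2024a) addresses this with a *compressible* codebook. A word of E8P consists of a stored vector, one of $2^7$ sign patterns, and one of two shifts. Its authors identify symmetry as the property that makes compression possible, and cite the difficulty of imposing it as a reason to avoid K-means.

In this work, we ask **how small symmetry can make the table of a near-optimal codebook**. Counting gives no obstruction. There are $2^dd!$ signed permutations in dimension $d$, far more than a codebook has words, and lattices such as $E_8$ and the Leech lattice have other symmetries as well. One could hope that a gap of $\delta$ needs only $\mathrm{poly}(1/\delta)$ stored numbers. We show that a polynomial saving, like the square root achieved by E8P, is the most one can get.

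**In summary**, we determine the power of symmetry by

1. Finding the exact compression exponent of sign flips (Section 3).
2. Proving a lower bound for all lattice symmetry groups that matches uncompressed tables up to a constant in the exponent (Section 4).
3. Finding the best possible order of convergence of single-orbit codebooks (Section 4.2).

## 2 Background / Related Work

### 2.1 Vector Quantization

Fix a distortion $D\in(0,1)$, and set $R=\frac12\ln(1/D)$ and $\rho=\sqrt{1-D}$. Constants $c,C>0$ may depend on $D$. A finite codebook $\mathcal C\subset\mathbb R^d$ is **$\delta$-good** if, for $X\sim N(0,I_d)$,
$$\mathbf E\min_{y\in\mathcal C}\|X-y\|^2\le dD\qquad\text{and}\qquad\ln|\mathcal C|\le d(R+\delta).$$
Shannon's bound says that $\delta\ge0$. It is governed by the test channel
$$Y_*\sim N(0,1-D),\qquad X_*=Y_*+\sqrt D\,Z,$$
where $Z$ is an independent standard Gaussian. For unstructured codebooks, a gap of order $\ln d/d$ is classical (Wyner, 1968; see Zhang et al., 1997, for the constant $\frac12$ with discrete sources).

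### 2.2 Compressible Codebooks

**Definition 2.1.** A *lattice group* is a finite group $G\le O(d)$ that preserves a full-rank lattice. An *orbit* of $G$ is a set $u+Gs$ with $u,s\in\mathbb R^d$. A codebook has *table size* $N=dT$ if it is a disjoint union of $T$ orbits of lattice groups.

Each orbit may have its own group and shift, and we charge nothing for either. E8P consists of $512$ orbits of the group of even sign flips, one for each stored vector and shift.

Let $N_{\rm lat}(\delta)$ be the least table size of a $\delta$-good codebook in any dimension. Define $N_{\rm sign}(\delta)$ by allowing only unshifted orbits of groups of diagonal $\pm1$ matrices, and $N_{\rm plain}(\delta)$ by allowing only trivial groups.

### 2.3 Group Codes and Permutation Codes

Slepian (1968) introduced single orbits as channel codes, and Loeliger (1991) found a limit on the commutative ones. In quantization, permutation codes (Berger et al., 1972) asymptotically match entropy-coded scalar quantizers (Berger, 1972). Nguyen et al. (2010) study unions of several permutation orbits. Storing orbit representatives has a long history in speech coding (Lamblin & Adoul, 1988). Recent symmetric quantizers include the Leech lattice codebooks of van der Ouderaa et al. (2026) and the sixteen-point codes of Gou & Long (2026). These works on quantization concern particular groups. We know of no earlier table-size bound that is uniform over groups.

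The closest uniform result is Green's (2018) theorem that every finite transitive subset of the unit sphere has width $O(1/\sqrt{\ln d})$. That theorem finds one badly approximated direction. It does not bound the error on a typical input, which can approach Shannon's limit. Our Lemma D.1 adapts the analysis of primitive groups by Collins (2008) and Green.

Trellis codebooks whose words are computed during decoding (Tseng et al., 2024b; Balın, 2026) obtain their compression by other means, and our bounds do not restrict them.

## 3 Compression with Sign Flips

A group of sign flips is a binary linear code. The table must supply the magnitudes of a word, and the code supplies its signs. Let
$$\tau=I(X_*;|Y_*|)=R-r,\qquad r=\frac{1-D}{D}-\mathbf E\ln\cosh\frac{X_*Y_*}{D}.$$
Here $r$ is the information that the sign of $Y_*$ adds to its magnitude, and $0<r<R$.

**Theorem 3.1.** *As $\delta\to0$,*
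$$\ln N_{\rm plain}(\delta)\sim R\,\frac{\ln(1/\delta)}{2\delta}\qquad\text{and}\qquad\ln N_{\rm sign}(\delta)\sim\tau\,\frac{\ln(1/\delta)}{2\delta}.$$
*Hence $N_{\rm sign}=N_{\rm plain}^{\tau/R+o(1)}$. One sign code shared by all table entries suffices.*

The construction uses two-layer random coding. Its split into magnitudes and coded signs parallels probabilistic amplitude shaping for channels (Böcherer et al., 2015).

*Table 1. Approximate values from numerical quadrature. The proofs do not use them.*

| Bits per weight | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Sign bits per weight, $r/\ln2$ | 0.55 | 0.78 | 0.89 | 0.94 |
| Compression exponent, $\tau/R$ | 0.45 | 0.61 | 0.70 | 0.76 |

The optimal sign code has linearly many parity checks. E8P has one, and keeping only one in higher dimensions fails regardless of table size.

**Proposition 3.2.** *Suppose that a $\delta$-good codebook is a disjoint union of at most two translates of sets invariant under all even sign flips. Then $\delta\ge c$.*

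Both results are proved in Appendix B.

## 4 Compression with Lattice Symmetries

Our main result is that larger groups can change only the exponent.

**Theorem 4.1.** *For all sufficiently small $\delta$, every $\delta$-good codebook of table size $N$ satisfies*
$$\delta\ge c\,\frac{\ln\ln N}{\ln N}.$$
*Consequently $\ln N_{\rm lat}(\delta)=\Theta(\delta^{-1}\ln(1/\delta))$, and $N_{\rm lat}\ge N_{\rm plain}^{\,c}$.*

### 4.1 Why Large Groups Do Not Help

A near-optimal quantizer must resemble the test channel on most small blocks of coordinates. The proof uses this in three steps.

First, a solvable group preserves many quartic polynomials on small blocks. Their values carry information about the input that the group cannot supply, so the table must be exponential in $d$.

Second, we reduce a general group to solvable groups and groups that shuffle $m$ blocks of dimension $b$. Elements that move only a few dimensions obstruct this reduction, but each of them wastes a constant amount of rate.

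Third, a shuffle has orbits that are nearly products over its blocks. It therefore pays the $\frac12\ln b$ overhead of a $b$-dimensional quantizer on every block. Shuffling supplies at most $\ln m$ nats per block, so it helps only when $b=O(\ln m)$. This is the source of the ratio $\ln\ln N/\ln N$.

Appendices C–E give the proof, including the case of nested shuffles.

### 4.2 Single Orbits

**Theorem 4.2.** *For large $d$, a $\delta$-good single orbit of a lattice group has $\delta\ge c\ln\ln d/\ln d$. For infinitely many $d$, some permutation group has a $\delta$-good orbit with $\delta\le C\ln\ln d/\ln d$.*

The construction is the block version of Berger's permutation codes. Its one stored vector contains an ordinary table, which is why Definition 2.1 counts stored numbers rather than orbits.

## 5 Conclusion

Lattice symmetry reduces the table of a near-optimal Gaussian quantizer by a fixed power and no more. For sign flips, we have found that power exactly. Our results are asymptotic, and the constant in Theorem 4.1 is not explicit. The best exponent over all lattice groups remains open, as does the extension to finite groups that preserve no lattice.

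## A Information Inequalities

Let $\gamma$ and $\phi$ be the densities of $N(0,I)$ and $N(0,DI)$. In any dimension, $(X_*,Y_*)$ denotes independent copies of the test channel.

A *pair* on a finite set $O$ is a random $(X,Y)$ with $Y\in O$, where $X$ has a density $f$ of finite divergence from $\gamma$. Define
$$\kappa=\mathrm{KL}(f\|\gamma),\qquad\eta=\mathbf E\,\mathrm{KL}\big(P_{X|Y}\,\|\,N(Y,DI)\big),\qquad\Delta=\mathbf E\ln\frac{|O|f(X)}{\phi(X-Y)}.$$
Then $\Delta=\ln|O|-I(X;Y)+\eta\ge\eta\ge0$. Nearest rounding to a $\delta$-good codebook has $\kappa=0$ and
$$\Delta=\ln|\mathcal C|-dR+\frac{\mathbf E\|X-Y\|^2-dD}{2D}\le\delta d.$$

**Lemma A.1.**

(a) *Partition $O$ into $T$ parts, and let $L$ be the part containing $Y$. The conditional pairs on $L$ have average $\Delta$ at most $\Delta$, and average $\kappa$ equal to $\kappa+I(X;L)\le\kappa+\ln T$.*

(b) *Each of $\kappa$ and $\eta$ is at least the sum of its values on mutually orthogonal subspaces. The same holds for $\Delta$ when $O$ is a product.*

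(c) *In a fixed dimension, $\eta+\kappa\to0$ implies $(X,Y)\Rightarrow(X_*,Y_*)$.*

*Proof.* Part (a) follows from the chain rule and $H(L)+\mathbf E\ln|L|\le\ln|O|$. Part (b) is subadditivity of differential entropy. For (c), Pinsker's inequality makes $(X,Y)$ close to $(Y+\sqrt DZ,Y)$, and $X$ close to $X_*$, in total variation. Dividing characteristic functions gives $Y\Rightarrow Y_*$. ∎

For $A\ge1$, let $F_A(G)$ be the infimum of $A\Delta+\kappa$ over all pairs on orbits of $G$. Clearly $F_1\le F_A\le AF_1$. For subgroups $G'\le G$, and for products acting on orthogonal spaces, Lemma A.1 gives
$$F_A(G)\ge F_A(G')-\ln[G:G'],\qquad F_A(G_1\times G_2)\ge F_A(G_1)+F_A(G_2).\tag{1}$$
For a $\delta$-good union of orbits of $G_1,\dots,G_T$, it gives
$$A\delta d+\ln T\ge\min_jF_A(G_j).\tag{2}$$

**Lemma A.2.** *For a positive probability vector $\mu$ on $O\subset\mathbb R^b$, set*
$$\Lambda(x,y)=\ln\frac{\mu(y)\phi(x-y)}{\gamma(x)},\qquad\Lambda^*(x)=\max_y\Lambda(x,y).$$
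*Then $\gamma(\Lambda^*\ge l)\le\min(1,C/\sqrt b)\,e^{-l}$, and every pair satisfies $\mathbf E\Lambda(X,Y)\le2\kappa-\frac12\ln b+C$.*

*Proof.* Completing the square gives
$$\Lambda(y+\sqrt DZ,y)=\text{const}(y)-\tfrac{\rho^2}{2}\|Z-a\|^2,\qquad a=\sqrt D\,y/\rho^2.\tag{3}$$
Call this variable $\Lambda_y$. A union bound and a change of measure give
$$\gamma(\Lambda^*\ge l)\le\sum_y\mu(y)\,\mathbf E\big[e^{-\Lambda_y}\mathbf 1\{\Lambda_y\ge l\}\big]\le e^{-l}.$$
For $b\ge3$, the variable $\|Z-a\|^2$ has an independent $\chi^2_{b-1}$ summand. So $\Lambda_y$ has density at most $C/\sqrt b$, which gives the sharper tail bound. Integrating the tail yields $\mathbf E_\gamma e^{\Lambda^*/2}\le Cb^{-1/4}$. Now use the variational inequality $\mathbf E\Lambda^*(X)/2\le\kappa+\ln\mathbf E_\gamma e^{\Lambda^*/2}$. ∎

For uniform $\mu$ we have $\mathbf E\Lambda=\kappa-\Delta$. Hence $\delta$-good codebooks satisfy
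$$\delta d\ge\tfrac12\ln d-C,\qquad\text{and}\qquad d\to\infty\ \text{ as }\ \delta\to0.\tag{4}$$
The second claim follows from Lemma A.1(c), since laws with boundedly many atoms cannot converge to a Gaussian.

The *support* of an orthogonal map $g$ is the image of $g-I$. Let $\ell_k(G)$ be the largest number of nonidentity elements of $G$ with mutually orthogonal supports of dimension at most $k$.

**Lemma A.3.** *If a translate of $O$ is $G$-invariant, every pair on $O$ satisfies $\ell_k(G)\le C_k(\Delta+\kappa)$.*

*Proof.* Take such elements $g_i$, and replace them by powers so that $\|g_i-I\|\ge1$. Let $X_i,Y_i$ be the projections to their supports. Let $L_i$ be the cycle of $Y_i$ under the affine map $y\mapsto g_iy+v_i$ induced by the action on $O$.

The group generated by the $g_i$ has product orbits. Condition on the orbit of $Y$ and apply Lemma A.1(a,b). Since conditioning reduces entropy, $\Delta\ge\sum_i\Delta_i$, where $\Delta_i$ is the average $\Delta$ of $(X_i,Y_i)$ given $L_i$. It suffices to bound $\Delta_i+\kappa(X_i)$ below by a positive constant depending on $k$.

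Drop the index. Let $Y'$ be uniform on $L$, and let $X'=Y'+\sqrt DZ$. The quantity $\Delta_i$ equals
$$H(Y|X,L)+\mathrm{KL}(P_{X,Y}\|P_{X',Y'}).$$
Suppose that it and $\kappa(X)$ tend to zero along a sequence. We may assume that the dimension is fixed and $g\to g_\infty\ne I$. By Pinsker's inequality, $Y'\Rightarrow Y_*$, and $Y'$ can be guessed from $(X',L)$ with vanishing error. Since $Y'$ and $gY'+v$ have the same law, $v\to0$.

The points $y$ and $gy+v$ are equally likely and lie in the same cycle. If their distance is $w>0$, the conditional error probabilities at these two points sum to at least $2\mathbf P(Z_1>w/(2\sqrt D))$. The distance converges in law to $\|(I-g_\infty)Y_*\|$, which is almost surely positive and finite. So the error cannot vanish. ∎

## B Sign Flips

**Proof of Theorem 3.1.** *Lower bounds.* By (4), $d\ge(1-o(1))\ln(1/\delta)/(2\delta)$. A plain table has $\ln T\ge dR$. For sign groups, the orbit of $Y$ determines every $|Y_i|$. Since the $X_i$ are independent,
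$$\ln T\ge\sum_iI(X_i;|Y_i|).$$
All but a $\sqrt\delta$ fraction of the coordinates have $\eta(X_i,Y_i)\le\sqrt\delta$. Lemma A.1(c) and lower semicontinuity of mutual information give $\ln T\ge(\tau-o(1))d$.

*Upper bounds.* Fix a small $\epsilon>0$. Let $x$ and $s$ be independent and uniform on the spheres of radii $\sqrt d$ and $\rho\sqrt d$. Call them *close* if their cosine is at least $\rho+10/d$. This has probability $q\asymp d^{-1/2}e^{-dR}$. Call them *typical* if
$$\sum_i\ln\cosh(x_is_i/D)\le d\big(\mathbf E\ln\cosh(X_*Y_*/D)+\epsilon\big).$$
Typicality is invariant under sign flips.

Given closeness, typicality fails with exponentially small probability. To see this, generate an orthonormal frame for $(x,s)$ by Gram–Schmidt from two Gaussian vectors. The conditional cosine concentrates exponentially at $\rho$. So for any fixed $\epsilon'>0$, outside an exponentially unlikely event, $(x,s)$ is within $\epsilon'\sqrt d$ of $d$ independent test-channel samples. Since $\ln\cosh$ is 1-Lipschitz, this changes the sum by $O(\epsilon'd)$. Chernoff's bound for the independent samples proves the claim.

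For typical $(x,s)$ and a uniform sign flip $g$, Chernoff's bound also gives
$$\mathbf P_g(gs\text{ is close to }x)\le e^{-\rho^2d/D}\prod_i\cosh(x_is_i/D)\le e^{-d(r-\epsilon)}.$$
Set $n=\lfloor d(r-2\epsilon)/\ln2\rfloor$. Choose a uniform homomorphism $a\mapsto g_a$ from $\mathbb F_2^n$ to the sign flips. Let $W$ count the $a$ for which $(x,g_as)$ is close and typical, and let $q(x)=\mathbf P_s(\text{close and typical})$. For $a\ne a'$, the flip $g_{a+a'}$ is uniform and independent of $g_as$. Therefore
$$\mathbf E_sW=2^nq(x),\qquad\mathbf E_{g,s}W(W-1)\le e^{-\epsilon d}\,2^nq(x).$$
By Markov's inequality, all but an exponentially small fraction of $(g,x)$ satisfy $q(x)\ge q/2$ and
$$\mathbf P_s(W>0)\ge\mathbf E_sW-\mathbf E_sW(W-1)\ge2^nq/4.$$

Take the orbits of $T=\lceil4\ln d/(2^nq)\rceil$ independent vectors $s$. For some realization, all but a $3/d$ fraction of directions have a close word, so the expected best cosine is at least $\rho+4/d$. The norm of $X$ is independent of its direction, and $\mathbf E\|X\|\ge\sqrt d(1-1/d)$. The expected squared error is therefore at most
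$$d+\rho^2d-2\rho d(1-1/d)(\rho+4/d)\le dD-2\rho.\tag{5}$$
Moreover,
$$\ln|\mathcal C|\le dR+\tfrac12\ln d+\ln\ln d+C,\qquad\ln T=d(\tau+2\epsilon+o(1)).$$
Choose $d=\lceil(1+\epsilon)\ln(1/\delta)/(2\delta)\rceil$, and let $\epsilon\to0$ after $\delta\to0$. Taking $n=0$ gives the plain case. ∎

**Proof of Proposition 3.2.** The even sign flips have $\ell_2\ge\lfloor d/2\rfloor$. Lemmas A.1(a) and A.3 give $\delta d+\ln2\ge c\lfloor d/2\rfloor$. By (4), this is impossible as $\delta\to0$. ∎

## C Nearly Product Codebooks

Let $Y'$ be uniform on $O\subset(\mathbb R^b)^m$, with block marginals $\mu_i$. Call $O$ **spread** if, for every $y\in O$ and nonempty $S\subseteq[m]$,
$$\mathbf P(Y'_S=y_S\mid Y'_{S^c}=y_{S^c})\le e^{6b^2}\Big(\frac{em}{|S|}\Big)^{|S|}\prod_{i\in S}\mu_i(y_i).\tag{6}$$

**Lemma C.1.**

(a) *If $O$ is spread and $m\ge6b^2$, every pair on $O$ has $\Delta+\kappa\ge m(\frac12\ln b-C)$.*

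*For each sufficiently small $\epsilon>0$ there is $b(\epsilon)$ such that the following hold for $b\ge b(\epsilon)$, with $\alpha=e^{-\epsilon^{3/2}b}$.*

(b) *If $O$ is spread and $m\ge\alpha^{-2}$, every pair on $O$ has $\alpha^{-2}\Delta+\kappa\ge\epsilon mb/10$.*

(c) *Every pair on any finite subset of $\mathbb R^b$ has $\alpha^{-2}\Delta+\kappa\ge\epsilon b/10$.*

*Proof.* Define $\Lambda_i$ from $\mu_i$ as in Lemma A.2.

(a) Taking $S=[m]$ in (6) gives $\kappa-\Delta\le2m+\sum_i\mathbf E\Lambda_i$. Apply Lemmas A.2 and A.1(b).

(b) Call block $i$ of $(x,y)$ *strong* if $\Lambda_i\ge\epsilon b$, and *weak* if $\Lambda_i\le-\epsilon b$. Let $\mathcal E$ be the event that at least half of the blocks are not strong.

Suppose first that $\mathbf P(\mathcal E)\le\frac12$. By Lemma A.2, $X$ lies with probability at least $\frac12$ in a set of Gaussian measure at most $2^me^{-\epsilon bm/2}$. Hence
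$$\kappa\ge\tfrac12(\epsilon bm/2-m\ln2)-\ln2\ge\epsilon mb/10.$$

Now suppose that $\mathbf P(\mathcal E)>\frac12$. For any event $\mathcal A$, define
$$\nu(\mathcal A)=\int\max_{y:(x,y)\in\mathcal A}\frac{\phi(x-y)}{|O|}\,dx.$$
This is subadditive, and is at most the probability of $\mathcal A$ under $(Y'+\sqrt DZ,Y')$. Jensen's inequality on $\mathcal E$ and its complement gives
$$\Delta\ge\mathbf P(\mathcal E)\ln(1/\nu(\mathcal E))-\ln2.\tag{7}$$
Set $\sigma=\lceil\alpha m/8\rceil$. We split $\mathcal E$ according to the number of weak blocks.

*At least $\sigma$ weak blocks.* If all blocks of a $\sigma$-set $S$ are weak, (6) bounds $\phi(x-y)/|O|$ by
$$\mathbf P(Y'_{S^c}=y_{S^c})\,\phi(x_{S^c}-y_{S^c})\,\gamma(x_S)\cdot e^{6b^2}(em/\sigma)^\sigma e^{-\epsilon b\sigma}.$$
This does not depend on $y_S$. Sum over $y_{S^c}$, integrate, and sum over $S$. The contribution to $\nu(\mathcal E)$ is at most
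$$e^{6b^2}\big((8e/\alpha)^2e^{-\epsilon b}\big)^\sigma\le e^{6b^2-2\sigma}\le e^{-\sigma},$$
because $\sigma\ge1/(8\alpha)\ge6b^2$.

*Fewer than $\sigma$ weak blocks.* Fix $y$ and let $x=y+\sqrt DZ$, so that the blocks are independent. Let $u_i$ be the probability that block $i$ is not strong, and $w_i$ the probability that it is weak.

We claim that $u_i\ge\frac18$ implies $w_i\ge4\alpha$. In (3), multiply the variance of $b-1$ coordinates of $Z$ orthogonal to $a$ by $1+\lambda$, where $\lambda=8\epsilon/\rho^2$. When their original squared norm is at least $b/2$, this lowers $\Lambda_i$ by at least $2\epsilon b$. Under the new law the block is thus weak with probability at least $\frac1{10}$. The likelihood ratio has second moment $(1-\lambda^2)^{-(b-1)/2}$, so Cauchy–Schwarz gives
$$w_i\ge10^{-2}(1-\lambda^2)^{(b-1)/2}\ge4\alpha.$$

Set $\xi_i=\alpha\mathbf 1\{\text{not strong}\}-\mathbf 1\{\text{weak}\}$. By the claim,
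$$\mathbf Ee^{\xi_i}\le1+2\alpha u_i-w_i/2\le1+\alpha/4.$$
On the event under consideration, $\sum_i\xi_i\ge3\alpha m/8$. Its probability is therefore at most $e^{-\alpha m/8}$.

Together the two cases give $\nu(\mathcal E)\le2e^{-\alpha m/8}$. By (7), $\Delta\ge\alpha m/20$, and so $\alpha^{-2}\Delta\ge\epsilon mb/10$.

(c) Apply (b) to $m$ independent copies of the pair, with $m$ large. A product set is spread, and both $\Delta$ and $\kappa$ add. ∎

## D The Structure of Lattice Groups

A lattice group acts on a rational vector space. By *constituents* we mean the summands of a decomposition into irreducibles over $\mathbb Q$. Any two invariant inner products are related by an equivariant real linear map, so $F_A$ and $\ell_k$ do not depend on the choice. We may therefore take any decomposition permuted by the group to be orthogonal.

We use the following known facts.

- **(G1)** A finite subgroup of $GL_b(\mathbb Q)$ has order at most $3^{b^2}$, with no prime factor above $b+1$ (Minkowski).
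- **(G2)** A solvable permutation group of degree $q$ has order at most $3^q$ (Dixon, 1967).
- **(G3)** A primitive permutation group of degree $m$ that does not contain $A_m$ has order at most $50m^{\sqrt m}$ (Maróti, 2002).
- **(G4)** A $p$-group whose characteristic abelian subgroups are cyclic is a central product of an extraspecial or trivial group with a cyclic, dihedral, semidihedral or generalized quaternion group (P. Hall; see Gorenstein, 1968, Theorem 5.4.9).
- **(G5)** Quasisimple groups are 2-generated. One with a nonalternating simple quotient and a faithful complex representation of degree $t$ has order $e^{O(\ln^2t)}$ (the classification of finite simple groups, with Landazuri & Seitz, 1974).
- **(G6)** For large $m$, the only nontrivial irreducible complex representation of $A_m$ or its double cover of degree at most $m^{5/4}$ is the standard one, of degree $m-1$ (Rasala, 1977; Wagner, 1977).

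**Lemma D.1.** *Let a finite group $G\le GL(V)$ be irreducible and primitive over $\mathbb Q$, with $t=\dim V$ large. Then either $\ln|G|\le t^{0.9}$, or there is a $G$-module $W$ such that $V\oplus W$ is a direct sum of $m$ blocks of dimension $\dim W\le m^{1/3}$, permuted by $G$ as $A_m$ or $S_m$.*

*Proof.* By Clifford's theorem, every normal subgroup acts isotypically over $\mathbb Q$. It therefore has a faithful irreducible complex representation of degree at most $t$. In particular, abelian normal subgroups are cyclic, and have order at most $2t^2$ because the totient of their order is at most $t$. By (G4), the Fitting subgroup has order $t^{O(1)}$.

The components of $G$ act on the factors of a tensor product, with degrees $t_i\ge2$ and $\prod t_i\le t$. Suppose that none has quotient $A_m$ with $m\ge t^{0.8}$. By (G5), the generalized Fitting subgroup then has logarithmic order $O(t^{0.8}\ln^2t)$ and $O(\ln t)$ generators. It contains its centralizer, so $\ln|G|=O(t^{0.8}\ln^3t)\le t^{0.9}$.

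Otherwise, (G6) shows that there is exactly one such component. It is a normal subgroup $A_m$, and $V=\mathrm{Std}\otimes W$ with $\dim W=t/(m-1)\le m^{1/3}$. Each $g$ acts on $A_m$ as conjugation by some $\pi(g)\in S_m$. By Schur's lemma, $g=\pi(g)\otimes g_W$. Thus $W$ is a $G$-module and $V\oplus W\cong\mathbb Q^m\otimes W$. ∎

A lattice group $M$ on a space $U$ is a **shuffle of type $(m,b)$** if $(m-1)b\le\dim U\le mb$ and:

- **(S1)** After adding a module of dimension $mb-\dim U$, every orbit is spread in $(\mathbb R^b)^m$.
- **(S2)** $\ell_{3b}(M)\ge m/4$.
- **(S3)** Some subgroup of index at most $m^{m-1}$ has constituents of dimension at most $b$.

Adding the module in (S1) increases $F_A$ by at most $Rb$. Indeed, extend any pair by $Y=0$ and an independent $X\sim N(0,DI)$. This preserves $\Delta$ and adds at most $R$ per new dimension to $\kappa$.

**Lemma D.2.** *Let $m$ be large and $b\le m^{1/4}$. Let a lattice group $\Gamma$ permute the rational $b$-dimensional summands of $B_1\oplus\dots\oplus B_m$. Suppose that a normal subgroup $Q$ induces at least $A_m$ on them. Then $Q$ contains a shuffle $M$ of type $(m,b)$ with $[\Gamma:M]\le6m\,3^{4b^2}$.*

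*Proof.* We begin with the classical commutator argument for producing 3-cycles. Choose a prime $p'\in(m/4,m/2]$. Every $p'$-cycle of blocks lifts to an element of $Q$ whose order is a power of $p'$. By (G1), the lift is the identity on each block that it fixes. Take two cycles that meet in one block. The commutator of their lifts is supported on three blocks and cycles them. Using its conjugates, every even permutation of any set of blocks is induced by an element of $Q$ supported on that set.

Let $\Gamma_1$ be the subgroup acting trivially on $B_1$, and set $M=Q\cap\Gamma_1$. Properties (S2) and (S3) are now immediate. For $i\ge2$, let $h\le3^{b^2}$ be the number of maps induced on $B_i$ by its stabilizer in $\Gamma_1$. This number does not depend on $i$.

Let $g\in\Gamma_1$ stabilize $B_i$. Choose $z\in Q$ supported on three blocks with $zB_1=B_i$. Then $gzg^{-1}z^{-1}\in Q$ agrees with $g$ on $B_i$, and is supported on $B_i$ and at most three other blocks. Conjugating by an element of $Q$ that is trivial on $B_i$ moves those blocks into any three prescribed other positions.

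For $S\subseteq\{2,\dots,m\}$ of size $\sigma$, let $M_S$ be the subgroup of $M$ supported on $S$. Fixing the blocks of $S$ pointwise, one at a time, until three remain gives
$$|M_S|\ge\sigma!\,h^{\sigma-3}/6.\tag{8}$$
This bound is trivial for $\sigma\le3$. Since $|\Gamma|\le m3^{b^2}(m-1)!\,h^{m-1}$, the index bound follows.

Finally, let $g$ be uniform in $M$. Block $i$ of $u+gs$ is a function of the restriction $g^{-1}|_{B_i}$, which is uniform on $(m-1)h$ values for $i\ge2$. Given the restrictions outside $S$, those inside are uniform on $|M_S|$ values. By (8), their conditional law is pointwise at most
$$(mh)^\sigma/|M_S|\le6h^3(em/\sigma)^\sigma\le e^{6b^2}(em/\sigma)^\sigma$$
times the product of their marginals. Summing over fibers and averaging over the conditioning gives (6). Block 1 is constant and $(em/\sigma)^\sigma$ increases with $\sigma\le m$, so (6) also holds when $1\in S$. ∎

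**Lemma D.3.** *Let $p$ be a sufficiently large prime. Let $\mathcal K$ be a set of pairs $(m,b)$ with $m\ge p$ and $b\le m^{1/4}$. Suppose that a lattice group $G\le O(d)$ has constituents of dimension at most $t$. Then it has a subgroup $G_0\times M_1\times\dots\times M_n$, acting on an orthogonal decomposition, such that:*

- *the constituents of $G_0$ have dimension below $p^2$;*
- *each $M_i$ is a shuffle with type in $\mathcal K$ and $m\le t+1$;*
- *the logarithm of the index is at most $d(Cp^{-1/10}+\Xi)$.*

*Here $\Xi$ is the supremum of $\sum_j(\ln m_j)/b_j$ over sequences of pairs outside $\mathcal K$ with*
$$p\le m_j\le t+1,\qquad m_{j+1}\le1+\min(b_j,m_j^{1/3}).$$

*Proof.* Consider a constituent $V$ of dimension $v$. Call it *small* if $v<p^2$ and the group induced on it has order prime to $p$. Otherwise $v\ge p-1$ by (G1), and we claim that $V$ is of one of two kinds.

- *Splittable:* a subgroup of logarithmic index at most $v^{0.9}$ has constituents of dimension at most $v/2$ on $V$.
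- *Giant:* $V$, possibly padded as in Lemma D.1, is a sum of $m\ge p$ blocks of dimension at most $m^{1/3}$, permuted as $A_m$ or $S_m$.

If $V$ is primitive, apply Lemma D.1. If it is imprimitive, take a system with the fewest blocks, say $m\ge2$. The action on these blocks is primitive. If it does not contain $A_m$, its kernel splits $V$ by (G3). If the blocks have dimension above $m^{1/3}$, then $m<v^{3/4}$ and the kernel again splits $V$. In each remaining case we have the required blocks, and $m<p$ would make $V$ small by (G1). This proves the claim.

We now repeatedly pass to subgroups, refining the constituents as we go. If there is a splittable constituent, split it and charge $v^{-1/10}$ to each of its dimensions. If all constituents are small, stop. Otherwise choose a giant with the largest $m$, and let $\pi:G\to S_m$ be its action on blocks.

Call a constituent *linked* if $\pi$ is trivial on its kernel. A small constituent is not linked, since $p$ divides $|A_m|$. For a linked giant, the subgroup fixing its blocks has a normal image under $\pi$ with no prime factor above $m^{1/3}+1$. That image must be trivial. Hence this giant also has $m$ blocks, and after relabeling they are permuted by $\pi$.

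Let $U$ be the sum of the linked constituents. After padding, it consists of $m$ blocks of some dimension $b$, with $(m-1)b\le\dim U\le mb$. There are two cases.

*If $(m,b)\notin\mathcal K$,* pass to $\ker\pi$. Its index is at most $m^{m-1}$, so charge $(\ln m)/b$ to each dimension of $U$. The new constituents of $U$ have dimension at most $\min(b,m^{1/3})$.

*If $(m,b)\in\mathcal K$,* let $Q$ be the intersection of the kernels of the unlinked constituents. Each of these kernels has image containing $A_m$. Taking commutators shows that $Q$ does too, because $A_m$ is perfect. Apply Lemma D.2 to the group $\Gamma$ induced on the padded $U$. The resulting $M$ is faithful on $U$ and is a shuffle there.

Let $G'$ be the kernel of $G$ on $U$. Then $M\times G'$ has index $[\Gamma:M]$ in $G$, which costs $O(m^{-1/2})$ per dimension of $U$. Set $M$ aside and continue with $G'$ on the remaining space.

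The process terminates. Along any nested chain of constituents, the splitting charges are dominated by a geometric series of sum $O(p^{-1/10})$. The charges from passing to $\ker\pi$ total at most $\Xi$. The charge for setting aside occurs at most once. ∎

## E Proof of the Table Size Bound

### E.1 Solvable Groups

**Lemma E.1.** *Let $\psi_1,\dots,\psi_J$ be polynomials of degree at most four on $\mathbb R^b$, centered and orthonormal under the law of $Y_*$. Then $I(X_*;\psi(Y_*))$ is positive and at least $c\ln J-C$, uniformly in $b$.*

*Proof.* The vectors $\rho X_*$ and $Y_*$ have the same law and correlation $\rho$. Let $W=\sum_j\psi_j(\rho X_*)\psi_j(Y_*)$. The Hermite expansion gives $\mathbf EW\ge\rho^4J$, which rules out independence.

Gaussian hypercontractivity gives $\|\psi_j\|_4\le9$, so $\|W\|_2\le81J$. By Paley–Zygmund, $W\ge\rho^4J/2$ with probability at least $c$. Under the product of the marginals, $\mathbf EW^2=J$, so this event has probability at most $4/(\rho^8J)$. Apply data processing to its indicator. ∎

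**Lemma E.2.** *There is $c_0>0$ such that every solvable lattice group has $F_1(G)\ge c_0d$.*

*Proof.* We prove the stronger bound $\eta+\kappa\ge c_0d$. By Lemma A.1(b), it suffices to treat irreducible groups. Suppose that $(\eta+\kappa)/d\to0$ along a sequence of pairs on orbits $u+Gs$.

Repeatedly choosing a system with the fewest blocks gives nested $G$-invariant decompositions with block dimensions $b_0<\dots<b_n=d$. The stabilizer of a smallest block is a primitive linear group on it. The stabilizer of every other block permutes its children primitively.

Fix $J$ large enough that the bound of Lemma E.1 exceeds $3\ln3$. After passing to a subsequence, one of the following holds. In each case we select $q$ blocks of a fixed dimension, and a subgroup $G'$ fixing each of them.

1. $b_0\to\infty$. Take the coordinate axes and $G'=1$. By (G2) and Lemma D.1, $\ln[G:G']=o(q)$.
2. For some $j<J$, the numbers $b_0,\dots,b_j$ are constant, and either $b_j=d$ or $b_{j+1}\to\infty$. Take the level-$j$ blocks and the kernel of the action on them. By (G2) and (G3), $\ln[G:G']=o(q)$.
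3. The numbers $b_0,\dots,b_J$ are constant. Take the level-$J$ blocks and the kernel of the action on them. By (G2), $\ln[G:G']\le q\ln3$.

Let $L$ be the $G'$-orbit of $Y$. Lemma A.1 gives $\sum_BI(X_B;L)\le\kappa+\ln[G:G']$. Choose a block $B$ on which both this information and $\eta+\kappa$ are at most three times their averages. Then $(X_B,Y_B)\Rightarrow(X_*,Y_*)$. Also $I(X_B;L)\to0$ in cases 1 and 2, while its limit superior is at most $3\ln3$ in case 3.

The label $L$ determines $\|Y_B-u_B\|^4$. In case 3 it also determines, for every $i\le J$,
$$\sum_{B'\subseteq B\text{ of level }i}\|Y_{B'}-u_{B'}\|^4.$$
The quartic parts of these polynomials are linearly independent, because each level introduces new cross terms.

Center and orthonormalize the polynomials under the law of $Y_*$, and pass to a subsequence on which their coefficients converge. Lower semicontinuity of mutual information now contradicts Lemma E.1 in all three cases. ∎

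### E.2 Groups with Small Constituents

**Lemma E.3.** *For each $p$ there are $k,C'$ such that every lattice group with constituents of dimension below $p^2$ satisfies $F_1(G)+C'\ell_k(G)\ge c_0d/2$.*

*Proof.* Let $a(G)$ be the product of the orders of the abelian composition factors. Then $G$ has a solvable subgroup of order at least $a(G)$ (see Pyber, 1993). To see this, induct using a minimal normal subgroup $K$. If $K$ is abelian, lift a subgroup from $G/K$. Otherwise, the normalizer of a nontrivial Sylow subgroup of $K$ is proper, and maps onto $G/K$ by the Frattini argument. Apply induction to that normalizer.

It remains to bound the orders of the nonabelian factors in a chief series. Say that a constituent *sees* such a factor $K/K'$ if $K$ and $K'$ induce different groups on it. Put $w=2p^4$. By (G1), each constituent sees at most $w$ factors, and each factor it sees has logarithmic order at most $w$.

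If a constituent does not see $K/K'$, its kernel in $K$ maps onto $K/K'$. Since $K/K'$ is perfect, so does the intersection of all these kernels. Hence $G$ has a nonidentity element supported on the constituents that see $K/K'$.

At most $wd/n$ factors are seen by more than $n$ constituents. Among the other factors, greedily choose ones seen by disjoint sets of constituents. This shows that there are at most $wn\ell_k(G)$ of them, where $k=np^2$. Therefore
$$\ln(|G|/a(G))\le w^2d/n+w^2n\,\ell_k(G).$$
Take $n\ge2w^2/c_0$, and apply (1) and Lemma E.2. ∎

**Lemma E.4.** *There is $c_1>0$ such that, for all large $\beta$, every lattice group with constituents of dimension at most $\beta^{41}$ has $F_{\sqrt\beta}(G)\ge c_1d$.*

*Proof.* Fix a small $\epsilon$, and then a prime $p$ that is large in terms of $\epsilon$. Apply Lemma D.3, with $\mathcal K$ consisting of the pairs with $m\ge p$ that satisfy
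$$\text{(i) }\ b\le\epsilon^{-5/4}\ln m,\qquad\text{or}\qquad\text{(ii) }\ b\le\ln^2m\ \text{ and }\ m\le\sqrt{\ln\beta}.$$

We first bound $\Xi$. Along a sequence, $\ln m_j$ at least halves at each step. So the terms with $b_j>\ln^2m_j$ total at most $2/\ln p$. Every other term is below $\epsilon^{5/4}$ and has $m_j>\sqrt{\ln\beta}$. There are at most two of these, because after two of them $m=O((\ln\ln\beta)^2)$. The logarithmic index is therefore at most $3\epsilon^{5/4}d\le\epsilon d/40$.

We next show that each factor satisfies $F_{\sqrt\beta}+C'\ell_k\ge\frac{\epsilon}{20}\dim$, with $k$ and $C'$ independent of $\beta$.

- For $G_0$, use Lemma E.3.
- For a shuffle with $b<b(\epsilon)$, use (S2).
- For a shuffle of kind (i) with $b\ge b(\epsilon)$, we have $\alpha^{-2}\le m^{2\epsilon^{1/4}}\le\min(m,\sqrt\beta)$. Lemma C.1(b) gives $F_{\sqrt\beta}\ge\epsilon mb/10-Rb\ge\epsilon mb/20$.
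- A shuffle of kind (ii) has total dimension between $p-1$ and $\ln\beta$. Apply Lemma C.1(c) to its whole space.

The values of $\ell_k$ on the factors sum to at most $\ell_k(G)$. By (1),
$$F_{\sqrt\beta}(G)+C'\ell_k(G)\ge\epsilon d/40.$$
Lemma A.3 gives $\ell_k(G)\le C_kF_{\sqrt\beta}(G)$, which completes the proof. ∎

### E.3 General Groups

**Lemma E.5.** *If $\beta$ is large and $\ln d\le\beta$, every lattice group $G\le O(d)$ has $F_1(G)\ge c\,d\ln\beta/\beta$.*

*Proof.* Apply Lemma D.3 with a prime $p\in[\beta^{20},2\beta^{20}]$ and $\mathcal K=\{(m,b):m\ge p,\ b\le\beta^3\}$. Then $\Xi\le2\ln(d+1)/\beta^3$, so the logarithmic index is $O(d/\beta^2)$. By (1), it suffices to prove the bound for each factor.

For $G_0$, Lemma E.4 gives $F_1\ge c_1\dim/\sqrt\beta$, which is enough.

Consider a shuffle on $U$ with $b>3\beta/c_1$. The subgroup in (S3) has logarithmic index at most $\dim U\cdot\ln(d+1)/b\le c_1\dim U/2$. Lemma E.4 applies to that subgroup. Hence the shuffle has $F_{\sqrt\beta}\ge c_1\dim U/2$, which is again enough.

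Finally, consider a shuffle with $b\le3\beta/c_1$. It has $F_1\ge cm\ln(2b)$. For large $b$ this follows from (S1) and Lemma C.1(a), and for bounded $b$ from (S2) and Lemma A.3. In this range $\ln(2b)/b\ge c\ln\beta/\beta$. ∎

**Proof of Theorem 4.1.** Set $\beta=\ln N$, so that $\ln d\le\beta$ and $\ln T\le\beta$. By (4), both $d$ and $\beta$ are large when $\delta$ is small. There are three cases.

- If $d\le2\beta/c_1$, then (4) gives $\delta\ge\ln d/(3d)\ge c\ln\beta/\beta$.
- If $2\beta/c_1<d\le\beta^2$, then (2) and Lemma E.4 give $\sqrt\beta\,\delta d+\beta\ge c_1d$. Hence $\delta\ge c_1/(2\sqrt\beta)$.
- If $d>\beta^2$, then (2) and Lemma E.5 give $\delta\ge c\ln\beta/\beta-1/\beta$.

In every case $\delta\ge c\ln\beta/\beta$, and therefore $\beta\ge c\,\delta^{-1}\ln(1/\delta)$. Theorem 3.1 supplies the matching upper bound. ∎

**Proof of Theorem 4.2.** The lower bound is Theorem 4.1 with $T=1$.

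For the upper bound, take the plain codebook of Appendix B in dimension $b$. It has $n=e^{bR+O(\ln b)}$ words, and expected squared error at most $bD-2\rho$ by (5). Let $q_j$ be the probability that word $j$ is nearest, and set $m=n^2$. Form $s\in(\mathbb R^b)^m$ from $\lfloor mq_j\rfloor$ copies of each word $j$, filling the remaining blocks with zeros. Its orbit under block permutations has at most $(n+1)^m$ points.

Give each input block its nearest word while copies remain, and assign the leftovers arbitrarily. The expected number of leftovers is at most
$$\sum_j(\sqrt{mq_j}+1)\le2m/\sqrt n.$$
By Cauchy–Schwarz, they add at most $Cmb\,n^{-1/4}\le2\rho m$ to the expected error for large $b$. The orbit is therefore $O(\ln b/b)$-good in dimension $d=mb$, and $\ln d=\Theta(b)$. ∎
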